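# Consistent Imitation of Model Predictive Control Without a Continuous Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model predictive control (MPC) replaces online optimization by a trained network. Milios et al. proved that minimizing a one-step look-ahead loss is statistically consistent, provided the network represents a continuous optimal policy exactly. Nonconvex problems often have no such policy. We remove this assumption through three changes to training: the network grows with the data under a Lipschitz bound, near-duplicate samples are discarded, and a vanishing random tie-breaker is added to a Lipschitz approximation of the loss. For any continuous loss, compact state set and compact convex input set, all near-global minimizers then approach the optimal input set at each state with probability one. For Lipschitz losses and data resolution $h$, every excess-loss rate $h^\gamma$ with $\gamma<1/3$ is attainable, and $1/3$ is the limit for this training scheme. For a stabilizing MPC with Lipschitz data, exact value function and quadratic growth near the origin, a variant is consistent along the whole closed-loop trajectory from each state of an interior sublevel set.

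## I. Introduction

A neural network (NN) that imitates an MPC law is cheap to evaluate, but it keeps the guarantees of the MPC only if it is accurate at the states the closed loop visits. Nonconvexity makes this difficult. In front of an obstacle, turning left and turning right can both be optimal, and a continuous policy must steer straight ahead somewhere between the two.

Existing guarantees handle approximation errors in several ways. The method of [2] validates an error bound after training. The certificate in [3] needs a training point in a neighborhood on which the MPC law is Lipschitz. Mixtures of experts [4] and memory-based policies [5] represent jumps by giving up continuity. Other works learn the value function [6] or train directly on the control cost [7], [8], which avoids averaging distinct optimal inputs. Closest to this paper, Milios et al. [1] prove almost sure pointwise consistency for a look-ahead loss. They assume that one parameter of a fixed continuous NN is optimal at all states, and they note that this confines their theorem to problems with a continuous optimal policy.

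*Contribution:* We obtain the conclusion of [1, Theorem 1] without that assumption, for a modified training procedure whose output is still one continuous NN.

1) *Statistical consistency:* For every continuous loss and every sampling distribution with compact support, all near-global minimizers converge almost surely at each state, including states where the optimal input jumps. The bound is finite-sample and allows a learned value function. Rounding the state makes the excess loss converge uniformly (Theorem 1).

2) *Rates:* For Lipschitz losses, the exponent in the data resolution can be taken arbitrarily close to $1/3$. No Lipschitz bound or small state-independent tie-breaker does better (Proposition 2). Inside regions where the optimal input is Lipschitz and the loss grows quadratically, the unperturbed loss gives a rate within a logarithm of the best possible from the samples (Theorem 2).

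3) *Stability:* Under a Lyapunov condition, the rounded policy satisfies an input-to-state stability (ISS) estimate with vanishing offset. With Lipschitz data and quadratic growth near the origin, a continuous NN does so too, almost surely from each initial state of an interior sublevel set (Theorem 3).

The main new tool is Lemma 2, which turns global near-optimality into local near-optimality for nonconvex losses and vector inputs. The idea of obtaining pointwise bounds by locally modifying a Lipschitz estimator is used in [9] for univariate least squares; see also [10]. Our averaging over radii resembles hole-filling and density estimates in elliptic theory [11], [12]. The tie-breakers are known devices: linear perturbations isolate minimizers [13], [14], and exponential perturbations are used in online learning [15].

We assume near-global optimization and do not analyze gradient descent. The required number of samples is exponential in the state dimension.

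*Outline:* Section II states the problem and Section III the procedure. Section IV gives the guarantees and Section V an example. The longer proofs are in the Appendix.

*Notation:* Norms are Euclidean, $d(a,\mathcal A)$ is the distance to a set, $B(x,r)$ is a closed ball, and $[t]_+=\max\{t,0\}$. The average over a finite set $\mathcal D$ is $\mathbb E_{\mathcal D}$. Lipschitz constants of functions of $(x,u)$ refer to $\|x-x'\|+\|u-u'\|$. A function $g$ has *$\kappa$-growth* at $u_0$ if $g(u)\ge g(u_0)+\kappa\|u-u_0\|^2$ on its whole domain. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

## II. Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m. \tag{1}$$
The set $\mathbb U$ is compact and convex, contains the origin, and has diameter at most $D$, where $D\ge1$. Policies are learned on a nonempty compact set $\mathcal S\subset\mathbb R^n$.

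### A. MPC and the Look-Ahead Loss

Given a stage cost $\ell$ and a value function $V$, the loss of [1] is
$$L(x,u)=\ell(x,u)+V(f(x,u)). \tag{2}$$
Its optimal inputs and its excess loss are
$$\Pi^*(x)=\arg\min_{u\in\mathbb U}L(x,u),\qquad \Delta(x,u)=L(x,u)-\min_{v\in\mathbb U}L(x,v). \tag{3}$$

**Assumption 1.** $L$ is continuous on $\mathcal S\times\mathbb U$.

The form (2) is needed only in Section IV-C. If $V$ is a fitted value network, then $\Pi^*$ is the target of [1, Theorem 1]. One may also let $L$ be the MPC cost with the first input fixed [7], when this is continuous. Then $\Pi^*$ is the set of MPC inputs itself.

### B. Problem Formulation and Objectives

Let $\hat\pi$ be trained on $N_s$ independent samples from a distribution $\mathcal P$ with support $\mathcal S$. The conclusion of [1, Theorem 1] is that, for every $x\in\mathcal S$,
$$d(\hat\pi(x),\Pi^*(x))\xrightarrow{N_s\to\infty}0\quad\text{with probability 1}. \tag{4}$$
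Our first objective is (4) under Assumption 1 alone. By compactness of $\mathbb U$, it suffices to show that $\Delta(x,\hat\pi(x))\to0$. Our second objective is to bound $\Delta$ along closed-loop trajectories, whose states depend on $\hat\pi$.

## III. Imitation Learning With Random Tie-Breaking

### A. Loss Function

Training uses a surrogate $\hat L$ with Lipschitz constant $K_0\ge1$ and $|\hat L-L|\le\varepsilon_V$. For Lipschitz $L$ one can take $\hat L=L$. The surrogate may also come from a learned value function. It is fixed before the tie-breaker is drawn. The training loss is
$$G(x,u)=\hat L(x,u)+\Psi(u), \tag{5}$$
where, for a scale $\lambda\in(0,1]$, the tie-breaker is one of
$$\Psi(u)=\lambda c^\top u, \tag{6a}$$
$$\Psi(u)=\min_{1\le i\le I}\big\{2K_0\|u-v_i\|-\lambda E_i\big\}. \tag{6b}$$
In (6a), $c$ is uniform on $[-1,1]^m$. In (6b), the $E_i$ are independent standard exponential variables and $\{v_i\}$ is a maximal $\lambda$-separated subset of $\mathbb U$, so $I\le(1+2D/\lambda)^m$. The first choice is smooth, and the second gives the better rate bound. In both cases $G$ has Lipschitz constant $K=3K_0+\sqrt m$.

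### B. Imitation Learning Procedure

Fix $h\in(0,1/2]$. A finite data set $\mathcal D_X\subseteq\mathcal S$ is *$h$-dense* if every point of $\mathcal S$ is within $h$ of it. Put $M=(1+2\operatorname{diam}(\mathcal S)/h)^n$. Let $\mathrm{Lip}(\Lambda)$ be the set of $\Lambda$-Lipschitz maps $\mathcal S\to\mathbb U$.

> **Algorithm 1.** *Input:* an $h$-dense set $\mathcal D_X$, a surrogate $\hat L$, and parameters $\Lambda,\lambda$.
>
> 1. Keep a maximal subset $\mathcal D\subseteq\mathcal D_X$ whose points are pairwise at least $h$ apart.
> 2. Draw $\Psi$ once and form $G$.
> 3. Return any $\hat\pi\in\mathrm{Lip}(\Lambda)$ with
> $$\mathbb E_{\mathcal D}[G(x,\hat\pi(x))]\le\inf_{g\in\mathrm{Lip}(\Lambda)}\mathbb E_{\mathcal D}[G(x,g(x))]+h^2/M. \tag{7}$$

We call every such $\hat\pi$ a *trained policy*. Each point of $\mathcal S$ is within $2h$ of $\mathcal D$, and a volume count gives $|\mathcal D|\le M$. Step 1 leaves a grid of spacing $h$ unchanged. The Lipschitz bound stops a minimizer from taking arbitrary values between samples.

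We use Kirszbraun's theorem [16, 2.10.43], followed by projection onto $\mathbb U$, in this form: a $\Lambda$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb U$ extends to a $\Lambda$-Lipschitz map $\mathbb R^n\to\mathbb U$.

Step 3 can be carried out over NNs that are chosen without knowledge of $\Pi^*$.

**Proposition 1.** For all $\Lambda,\zeta>0$ there is a ReLU network, with a final projection onto $\mathbb U$ and a compact parameter set, whose realizations lie in $\mathrm{Lip}(\Lambda)$ and approximate each element of $\mathrm{Lip}(\Lambda)$ uniformly within $\zeta$.

*Proof.* Extend $g\in\mathrm{Lip}(\Lambda)$ to $\mathbb R^n$, multiply it by a factor slightly below one, and mollify. On a cube containing $\mathcal S$, the affine interpolants on regular triangulations converge to this smooth map together with their derivatives. A fine enough interpolant is therefore $\Lambda$-Lipschitz and close to $g$. Continuous piecewise affine maps are ReLU networks [17], and the projection is nonexpansive. By the Arzelà–Ascoli theorem, finitely many such networks suffice, and they fit into one architecture. ∎

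With $\zeta=h^2/(2KM)$, every parameter whose empirical loss is within $h^2/(2M)$ of the best one satisfies (7).

## IV. Theoretical Analysis

### A. Statistical Consistency

For asymptotic statements, the samples are drawn independently from any distribution $\mathcal P$ with support $\mathcal S$. We take the smallest $h=2^{-p}\ge1/N_s$, $p\in\mathbb N$, for which they are $h$-dense. One surrogate and one tie-breaker are used for each $p$, with $K_0=O(p)$ and $\varepsilon_V\to0$. Under Assumption 1 such surrogates always exist, for example
$$\hat L(x,u)=\min_{(x',u')\in\mathcal S\times\mathbb U}\big\{L(x',u')+p\|x-x'\|+p\|u-u'\|\big\}.$$

**Theorem 1.** Let Assumption 1 hold. Set $\nu=5$ for (6a) and $\nu=3$ for (6b). Fix $\gamma\in(0,1/\nu)$ and choose $\lambda=h^\gamma$ and $\Lambda=h^{\gamma-1}$.

(i) There is a constant $C$, depending only on $\mathcal S$ and $\mathbb U$, with the following property. For each $x\in\mathcal S$, with probability at least $1-CK_0h^{(1-\nu\gamma)/2}\log(1/h)$ over $\Psi$, every trained policy for every $h$-dense data set satisfies
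$$\Delta(x,\hat\pi(x))\le CK_0h^\gamma\log(1/h)+2\varepsilon_V. \tag{8}$$

(ii) For each $x\in\mathcal S$, with probability 1, every sequence of trained policies satisfies $d(\hat\pi(x),\Pi^*(x))\to0$. Suppose also that $\hat L=L$ is Lipschitz with fixed $K_0$, and that $\mathcal P(B(y,r))\ge c_0r^n$ for some $c_0>0$ and all $y\in\mathcal S$, $r\le1$. Then, almost surely, $\Delta(x,\hat\pi(x))=O(N_s^{-\gamma/n}\log^2N_s)$.

(iii) Let $\gamma<1/(2n+\nu)$. For each $h$, fix a rounding map $q:\mathcal S\to\mathcal S$ with $\|q(x)-x\|\le h^\gamma$ and $O(h^{-n\gamma})$ values. With probability 1, every sequence of trained policies satisfies
$$\sup_{x\in\mathcal S}\Delta\big(x,\hat\pi(q(x))\big)\to0.$$

The proof is in Appendices A and B. Nothing is assumed about the size of $\Pi^*(x)$ or the geometry of its discontinuities.

### B. Convergence Rates

For a Lipschitz loss, (6b) reaches every exponent below $1/3$. Retuning cannot give an exponent above $1/3$.

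**Proposition 2.** Let $\mathcal S=\mathbb U=[-1,1]$ and $\mathcal D=h\mathbb Z\cap\mathcal S$, where $h=2^{-p}$ is small enough. Put $\epsilon=h^{1/3}/20$. For every $\Lambda>0$ there are a $2$-Lipschitz loss $L$ and a state $x$ with the following property. For every continuous $\Psi:\mathbb U\to\mathbb R$ with $\max\Psi-\min\Psi\le\epsilon$, some exact empirical minimizer $\hat\pi$ of $L+\Psi$ over $\mathrm{Lip}(\Lambda)$ has $\Delta(x,\hat\pi(x))\ge\epsilon$.

This limit concerns Lipschitz-constrained training. A discontinuous nearest-neighbor table of exact minimizers has excess loss $O(h)$. We do not know whether $1/5$ is sharp for (6a).

The next result concerns the unperturbed loss of [1]. It shows that irregular states spoil the accuracy only in a thin layer around them.

**Theorem 2.** Let $\hat L=L$ be Lipschitz and $\Psi=0$. Let $\mathcal R\subseteq\mathcal S$, and let $\sigma:\mathcal R\to\mathbb U$ be $\Lambda_0$-Lipschitz. Suppose that, for some $\kappa_0>0$, $L(x,\cdot)$ has $\kappa_0$-growth at $\sigma(x)$ for all $x\in\mathcal R$. There is a constant $C=C(\mathcal S,\mathbb U,K_0,\Lambda_0,\kappa_0)$ such that, if $C\le\Lambda\le1/h$, every trained policy satisfies
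$$\|\hat\pi(x)-\sigma(x)\|\le3\Lambda h$$
at all $x\in\mathcal R$ with $d(x,\mathcal S\setminus\mathcal R)>C\log(1/h)/\Lambda$.

Both results are proved in Appendix C. If $\Lambda$ is a large multiple of $\log(1/h)$, the error is $O(h\log(1/h))$ at any prescribed distance from $\mathcal S\setminus\mathcal R$. If $\mathcal R=\mathcal S$, a constant $\Lambda$ gives $O(h)$.

No method that evaluates the loss only at sampled states has a better worst-case order. Indeed, take $\mathbb U=[-1,1]$ and $\sigma_\pm(x)=\pm\min\{1,d(x,\mathcal D_X)\}$. The two losses $(u-\sigma_\pm(x))^2$ agree at all samples. For one of them, the error at $x$ is therefore at least $\min\{1,d(x,\mathcal D_X)\}$.

### C. Input-to-State Stability

The ISS result [1, Theorem 2] assumes invariance and a uniform bound on the excess loss. Here we derive invariance and a vanishing excess loss from the usual descent property of a stabilizing MPC value function.

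**Assumption 2.** $L$ has the form (2), with $V$ defined on a set $\mathcal X\supseteq\mathcal S\cup f(\mathcal S\times\mathbb U)$. There are $\bar v>0$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\Omega=\{x\in\mathcal X:V(x)\le\bar v\}\subseteq\mathcal S$ and, on $\Omega\times\mathbb U$,
$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad \ell(x,u)\ge\alpha_1(\|x\|),\qquad \min_{v\in\mathbb U}L(x,v)\le V(x).$$

With $\alpha=\alpha_1\circ\alpha_2^{-1}$, it follows that on $\Omega$
$$V(f(x,u))\le V(x)-\alpha(V(x))+\Delta(x,u). \tag{9}$$
For $0<v\le\bar v$, a step with $\Delta\le\min\{v/2,\alpha(v/2)\}$ therefore cannot leave $\{V\le v\}$. To see this, treat $V(x)\le v/2$ and $V(x)>v/2$ separately. The standard comparison argument for (9) [18], [19] also gives $\beta\in\mathcal{KL}$ and $\alpha_3\in\mathcal K_\infty$ such that every trajectory in $\Omega$ obeys
$$\|x(k)\|\le\beta(\|x(0)\|,k)+\alpha_3(\bar\Delta),\qquad \bar\Delta=\sup_{i\ge0}\Delta(x(i),u(i)). \tag{10}$$

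To control $\bar\Delta$ without rounding, we use independent tie-breakers on different levels of $V$:
$$\Psi(x,u)=\lambda\sum_{i\in\mathbb Z}\big[1-|V(x)/b-i|\big]_+\,c_i^\top u. \tag{11}$$
Here $b>0$, and the $c_i$ are independent and uniform on $[-1,1]^m$. This term enters training only, so the deployed feedback is static and continuous.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) In the setting of Theorem 1(iii), apply $u(k)=\hat\pi(q(x(k)))$. With probability 1, $\Omega$ is invariant for all large $N_s$, and (10) holds with $\bar\Delta\to0$ uniformly in $x(0)\in\Omega$.

(ii) Suppose that $f$, $V$ and $\hat L=L$ are Lipschitz and that $\Omega\subset\operatorname{int}\mathcal S$. Suppose there are $\kappa_0>0$ and $v_0\in(0,\bar v/2]$ such that $L(x,\cdot)$ has $\kappa_0$-growth at some input whenever $V(x)\le2v_0$. Train with (11), a fixed $b\le\alpha(v_0)/3$, and
$$h=2^{-p},\qquad \lambda=1/p,\qquad \Lambda=h^{-1/2},$$
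and apply $u(k)=\hat\pi(x(k))$. Then, for each $x(0)\in\Omega$, with probability 1, every sequence of trained policies keeps the trajectory in $\Omega$ for all large $p$, and (10) holds with $\bar\Delta\to0$ as $p\to\infty$.

The proof is in Appendix D. In (ii), $\Pi^*$ may be set-valued and discontinuous anywhere outside $\{V\le2v_0\}$.

## V. Illustrative Example

Let $\mathcal S=\mathbb U=[-1,1]$, $f(x,u)=u$, $\ell(x,u)=\frac12(u-x)^2$ and $V(y)=\frac32[1-y^2]_+$. This models a lateral move in front of an obstacle occupying $(-1,1)$. Then
$$\Delta(x,u)=1-u^2+|x|-xu.$$
Thus $\Pi^*(0)=\{-1,1\}$, and $\Pi^*(x)=\{\operatorname{sign}x\}$ for $x\ne0$. No continuous optimal policy exists, so [1, Theorem 1] does not apply. Theorem 1 does.

*Continuous policies cannot converge uniformly.* If a policy vanishes somewhere, then $\Delta\ge1$ there. A continuous policy that never vanishes has constant sign, and then $\Delta\ge2$ at one endpoint. So Theorem 1(iii) is false without rounding.

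*The tie-breaker cannot be dropped from Theorem 1(i).* Take $\Psi=0$, the grid $x_j=jh$ with $h=2^{-p}$, and $25\le\Lambda\le1/h$. Let $u_j=\hat\pi(x_j)$ for an exact minimizer $\hat\pi$.

Sorting the $u_j$ preserves the constraints $|u_{j+1}-u_j|\le\Lambda h$ and the sum $\sum u_j^2$. It strictly increases $\sum x_ju_j$ unless they are sorted already. Hence $(u_j)$ is nondecreasing.

Let $k$ be the last index with $u_k\le-x_k/2$, or the first index if there is none. Raising $u_j$ lowers the loss for $j>k$, and lowering $u_j$ does so for $j<k$. So $u_j$ equals $\Lambda(x_j-s)$ clipped to $[-1,1]$, for some $s$. By symmetry, assume $s\ge0$. Two ranges of $s$ are impossible:

- If $s>1-1/\Lambda$, the samples in $[1/4,3/4]$ contribute a total excess of at least $1/(4h)$. The choice $s=0$ has total excess at most $6/(\Lambda h)$, which is smaller.
- If $h<s\le1-1/\Lambda$, replacing $s$ by $s-h$ preserves $\sum u_j^2$ and increases $\sum x_ju_j$ by
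$$\sum_jx_j(u_{j+1}-u_j)\ge\Lambda\int_{s-1/\Lambda}^{s+1/\Lambda}(y-h)\,dy=2(s-h)>0.$$

Therefore $|s|\le h$, and every exact minimizer has $d(\hat\pi(0),\Pi^*(0))\ge1-\Lambda h$. For $\Lambda=h^{\gamma-1}$, this bound tends to 1.

## References

[1] E. Milios, K. P. Wabersich, F. Berkel, F. Gruber, M. N. Zeilinger, "Statistically consistent approximate model predictive control," arXiv:2511.09661, 2025.

[2] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer, "Learning an approximate model predictive controller with guarantees," *IEEE Control Syst. Lett.*, 2018.

[3] H. Alsmeier, M. Pfefferkorn, R. Findeisen, "Certified neural approximation of robust nonlinear model predictive control," arXiv:2610.29559, 2026.

[4] G. Tang, K. Hauser, "Discontinuity-sensitive optimal control learning by mixture of experts," *ICRA*, 2019.

[5] S. Pan, A. Castellano, E. Mallada, "Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity," arXiv:2609.22828, 2026.

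[6] N. Chatzikiriakos, K. P. Wabersich, F. Berkel, P. Pauli, A. Iannelli, "Learning soft constrained MPC value functions," *L4DC*, 2024.

[7] A. Ghezzi et al., "Imitation learning from nonlinear MPC via the exact Q-loss and its Gauss-Newton approximation," *CDC*, 2023.

[8] Y. Li, K. Hua, Y. Cao, "Using stochastic programming to train neural network approximation of nonlinear MPC laws," *Automatica*, 2022.

[9] J. Schmidt-Hieber, P. Zamolodtchikov, "Local convergence rates of the nonparametric least squares estimator with applications to transfer learning," arXiv:2204.05003, 2022.

[10] "Sup-norm convergence rates of nonparametric least squares estimators via local perturbations," arXiv:2612.09358, 2026.

[11] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, 1971.

[12] L. Caffarelli, A. Córdoba, "Uniform convergence of a singular perturbation problem," *Comm. Pure Appl. Math.*, 1995.

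[13] R. Beier, B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[14] J. Bolte, A. Daniilidis, A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Math. Oper. Res.*, 2011.

[15] A. Kalai, S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[16] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[17] R. Arora, A. Basu, P. Mianjy, A. Mukherjee, "Understanding deep neural networks with rectified linear units," *ICLR*, 2018.

[18] Z.-P. Jiang, Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, 2001.

[19] L. Grüne, C. M. Kellett, "ISS-Lyapunov functions for discontinuous discrete-time systems," *IEEE Trans. Autom. Control*, 2014.

[20] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

## Appendix

### A. Localization of Trained Policies

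In this part, $G$ is any loss with Lipschitz constant $K\ge1$, and $\hat\pi$ satisfies (7). We first construct a way to blend two policies without increasing the Lipschitz constant.

For $u,s\in\mathbb U$, $\rho\ge0$ and $t=\|u-s\|$, define
$$\Phi(u,s,\rho)=u-\chi(t,\rho)(u-s),\qquad \chi(t,\rho)=e^{-\rho/D}\frac{t^2}{(t+\rho)^2},$$
with $\Phi(u,u,0)=u$. The point $\Phi(u,s,\rho)$ lies on the segment $[u,s]$, and $\Phi(u,s,0)=s$.

**Lemma 1.** For all arguments,
$$\|\Phi(u,s,\rho)-\Phi(u',s',\rho')\|\le\max\big\{\|u-u'\|,\ 3\|s-s'\|+3|\rho-\rho'|\big\}.$$

*Proof.* The map $\Phi$ is continuous, and it is continuously differentiable where $\rho>0$. There, put $y=t/(t+\rho)$, so that $0\le\chi\le y\le1$. Differentiation gives
$$t\chi_t=2\chi(1-y)\le2\min\{\chi,1-\chi\},\qquad t|\chi_\rho|=\chi\,(t/D+2y)\le3\chi.$$
Let $w$ be a unit vector with $u-s=tw$, and set $A=\chi\,\mathrm{Id}+t\chi_tww^\top$. Then
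$$\mathrm d\Phi=(\mathrm{Id}-A)\,\mathrm du+A\,\mathrm ds-t\chi_\rho w\,\mathrm d\rho.$$
The eigenvalues of $A$ lie in $\{\chi,\chi+t\chi_t\}$. Hence $\|\mathrm{Id}-A\|\le1-\chi$ and $\|A\|\le3\chi$, and
$$\|\mathrm d\Phi\|\le(1-\chi)\|\mathrm du\|+\chi\,(3\|\mathrm ds\|+3|\mathrm d\rho|).$$
Integrate along the segment between the two arguments. Continuity covers the case $\rho\rho'=0$. ∎

**Lemma 2.** Let $z\in\mathcal S$, $\sigma\in\mathrm{Lip}(\Lambda/6)$, $0<\kappa\le K/D$ and $a=\kappa\Lambda/(12K)$. For $x_j\in\mathcal D$ write
$$u_j=\hat\pi(x_j),\quad s_j=\sigma(x_j),\quad t_j=\|u_j-s_j\|,\quad d_j=\|x_j-z\|,$$
and let $J=\{j:t_j>\Lambda h/2\}$. Then
$$\sum_{j\in J}e^{-ad_j}\Big(G(x_j,u_j)-G(x_j,s_j)-\frac\kappa2t_j^2\Big)\le h^2. \tag{12}$$

*Proof.* 1) *Competitors.* For $r\ge0$, put $\rho_j=\frac\Lambda6[d_j-r]_+$. Set $u_j^r=\Phi(u_j,s_j,\rho_j)$ for $j\in J$, and $u_j^r=u_j$ otherwise. We claim that $\|u_i^r-u_j^r\|\le\Lambda\|x_i-x_j\|$.

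This is clear if $i,j\notin J$, and it follows from Lemma 1 if $i,j\in J$. If $i\notin J$ and $j\in J$, the separation of the samples gives
$$\|s_j-u_i\|\le\tfrac\Lambda6\|x_i-x_j\|+\tfrac{\Lambda h}2\le\Lambda\|x_i-x_j\|.$$
The same bound holds for $\|u_j-u_i\|$, and hence for every point of $[u_j,s_j]$. This proves the claim.

The values $u_j^r$ thus extend to an element of $\mathrm{Lip}(\Lambda)$. By (7) and $|\mathcal D|\le M$,
$$\sum_{j\in J}\big(G(x_j,u_j)-G(x_j,u_j^r)\big)\le h^2. \tag{13}$$

2) *Averaging.* Integrate (13) against the probability density $ae^{-ar}$ on $r\ge0$. For $r\ge d_j$ we have $u_j^r=s_j$. This range contributes $e^{-ad_j}(G(x_j,u_j)-G(x_j,s_j))$ to the $j$th term.

For $r<d_j$, the $j$th term is at least $-Kt_j\chi(t_j,\rho_j)$. Substitute $\rho=\Lambda(d_j-r)/6$ and use $6a/\Lambda\le1/D$ to obtain
$$\int_0^{d_j}ae^{-ar}Kt_j\chi(t_j,\rho_j)\,dr\le\frac{6aK}{\Lambda}e^{-ad_j}\int_0^\infty\frac{t_j^3\,d\rho}{(t_j+\rho)^2}=\frac\kappa2e^{-ad_j}t_j^2.$$
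Adding the two ranges gives (12). ∎

From now on, let $H=\log(e+2DM/h^2)$. Then $1\le H=O(\log(1/h))$.

**Lemma 3.** Let $x\in\mathcal S$, $\sigma\in\mathrm{Lip}(\Lambda/6)$ and $0<\kappa\le K/D$, and suppose that
$$R\ge4h,\qquad \kappa\Lambda R\ge24KH,\qquad \kappa\Lambda^2\ge16K. \tag{14}$$
Suppose also that $G(y,u)\ge G(y,\sigma(y))+\kappa\|u-\sigma(y)\|^2$ whenever $y\in\mathcal S\cap B(x,R)$ and $\|u-\sigma(y)\|>\Lambda h/2$. Then $\|\hat\pi(x)-\sigma(x)\|\le3\Lambda h$.

*Proof.* Let $x_1\in\mathcal D$ be within $2h$ of $x$, and apply Lemma 2 with $z=x_1$. If $j\in J$ and $d_j\le R/2$, then $x_j\in B(x,R)$, so the bracket in (12) is at least $\kappa t_j^2/2$. Every other bracket is at least $-2KD$. These other terms therefore sum to at least
$$-2KDMe^{-aR/2}\ge-2KDMe^{-H}\ge-Kh^2.$$
If $1\in J$, then (12) gives $\kappa\Lambda^2h^2/8<2Kh^2$, which contradicts (14). So $t_1\le\Lambda h/2$, and
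$$\|\hat\pi(x)-\sigma(x)\|\le\Lambda h/2+2h(\Lambda+\Lambda/6)\le3\Lambda h.\qquad∎$$

### B. Proof of Theorem 1

We need a quantitative form of the isolation principle of [13], [14].

**Lemma 4.** Let $g$ be continuous on $\mathbb U$, and let $c$ be uniform on $[-\lambda,\lambda]^m$. With probability at least $1-12m^2D\kappa/\lambda$, the function $g_c(u)=g(u)+c^\top u$ has $\kappa$-growth at some point.

*Proof.* The set of $c$ for which $g_c$ has $\kappa$-growth is closed. For any other $c$, there are a minimizer $v$ of $g_c$, a point $u$ and a coordinate $i$ with
$$g_c(u)-g_c(v)<m\kappa w^2,\qquad w=u_i-v_i\ne0.$$
For fixed $i$, the set $F_i$ of such $c$ is a countable union of compact sets, hence measurable.

Fix the other coordinates of $c$, and let $\phi(c_i)=\min g_c$. This function is concave, and its slopes lie in an interval of length $D$. The measure $\mu=-\phi''$ therefore has mass at most $D$. For $c\in F_i$, put $y=-2m\kappa w$ and $Q=[c_i-|y|,c_i+|y|]$. Since $v_i$ is a supergradient of $\phi$ at $c_i$,
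$$\phi(c_i)+yv_i-|y|\mu(Q)\le\phi(c_i+y)\le g_c(u)+yu_i<\phi(c_i)+yv_i-m\kappa w^2.$$
Hence $\mu(Q)/|Q|>1/(8m\kappa)$.

By the Hardy–Littlewood inequality [20, Theorem 7.4], the centers of intervals with $\mu(Q)/|Q|>\theta$ form a set of length at most $3\mu(\mathbb R)/\theta$. Each section of $F_i$ thus has length at most $24m\kappa D$. Divide by $2\lambda$ and sum over $i$. ∎

We now prove Theorem 1 in four steps. Fix $x$, and note that $\Lambda h=\lambda\in[h,1]$. In the first two steps we find an almost optimal input $u_x$ such that Lemma 3 applies with $\sigma\equiv u_x$.

1) *Tie-breaker (6a).* Put
$$\kappa=32K\sqrt{Hh/\lambda^3},\qquad R=\frac{\kappa\lambda^2}{8K}=4\sqrt{Hh\lambda}.$$
By Lemma 4, $G(x,\cdot)$ has $2\kappa$-growth at some $u_x$, except with probability at most
$$24m^2D\kappa/\lambda=768m^2DK\sqrt H\,h^{(1-5\gamma)/2}.$$
If $\kappa>K/D$, this number exceeds one and there is nothing to prove. Otherwise, for $y\in\mathcal S\cap B(x,R)$ and $t=\|u-u_x\|>\lambda/2$,
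$$G(y,u)-G(y,u_x)\ge2\kappa t^2-2KR\ge\kappa t^2.$$
Condition (14) holds because $R\ge4h$, $\kappa\Lambda R=128KH$ and $\kappa\Lambda^2=32K\sqrt{H\lambda/h^3}$. Since $u_x$ minimizes $G(x,\cdot)$,
$$\hat L(x,u_x)\le\min_u\hat L(x,u)+\sqrt mD\lambda.$$

2) *Tie-breaker (6b).* Put $Y_i=\hat L(x,v_i)-\lambda E_i$ and $\omega=16KD\sqrt{H/\Lambda}$. Given all $E_k$ with $k\ne i$, the event that $Y_i$ is strictly smallest has the form $\{E_i>\theta\}$. The event that it is smallest by a margin $\omega$ is then $\{E_i\ge\theta+\omega/\lambda\}$, whose probability is at least $e^{-\omega/\lambda}$ times as large. Summing over $i$, the margin is at least $\omega$, except with probability at most
$$\omega/\lambda=16KD\sqrt H\,h^{(1-3\gamma)/2}.$$
We may assume $\omega\le\lambda/2$, since otherwise (i) is trivial for large $C$.

Let $u_x$ be the point $v_i$ with the smallest $Y_i$. We have
$$G(x,u)\ge\min_i\{Y_i+K_0\|u-v_i\|\},\qquad G(x,u_x)\le\min_iY_i.$$
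So $G(x,u)-G(x,u_x)\ge\omega$ whenever $\|u-u_x\|>\lambda/2$.

Put $R=\omega/(4K)$ and $\kappa=\omega/(2D^2)\le K/D$. For such $u$ and for $y\in\mathcal S\cap B(x,R)$,
$$G(y,u)-G(y,u_x)\ge\omega/2\ge\kappa\|u-u_x\|^2.$$
Condition (14) holds because $4\sqrt h\le R\le1\le\Lambda$ and $\kappa\Lambda R=32KH$. Finally, $\max_iE_i\le\log(I/h)$ except with probability at most $h$. In that case
$$\hat L(x,u_x)\le\min_u\hat L(x,u)+K_0\lambda+\lambda\log(I/h).$$

3) *Parts (i) and (ii).* The events above do not involve the data. On them, Lemma 3 gives $\|\hat\pi(x)-u_x\|\le3\lambda$ for every trained policy. Combine this with the bounds on $\hat L(x,u_x)$, the Lipschitz property of $\hat L$, and $|\hat L-L|\le\varepsilon_V$. This gives (8).

The failure probabilities are summable over $h=2^{-p}$. By the Borel–Cantelli lemma, (8) holds almost surely for all large $p$. For any $r>0$, cover $\mathcal S$ by $O(r^{-n})$ balls of radius $r/2$ centered in $\mathcal S$. Each has positive mass, so the data are eventually $r$-dense almost surely. Hence $p\to\infty$, and (4) follows.

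Under the mass bound in (ii), the probability that some ball is empty is $O\big(r^{-n}\exp(-c_0N_s(r/2)^n)\big)$. This is summable in $N_s$ when $r$ is a large multiple of $(\log N_s/N_s)^{1/n}$. So $h=O((\log N_s/N_s)^{1/n})$ almost surely, and (8) gives the stated rate.

4) *Part (iii).* Apply (i) at every value of $q$. The total failure probability is $O(p^2h^{(1-(2n+\nu)\gamma)/2})$, which is summable. The claim follows from the Borel–Cantelli lemma and
$$\Delta(x,u)\le\Delta(q(x),u)+2K_0h^\gamma+4\varepsilon_V.\qquad∎$$

### C. Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Suppose first that $\Lambda h\ge2\epsilon$. Take $L(x,u)=|u|$, and let $u_*$ minimize $|u|+\Psi(u)$. Then $|u_*|\le\epsilon$. Both policies $u_*\pm(2\epsilon/h)\,d(x,\mathcal D)$ are exact minimizers. One of them has excess loss at least $\epsilon$ at $x=h/2$.

Now suppose that $\Lambda h<2\epsilon$. Take
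$$L(x,u)=1-|u|+\big(4\epsilon-[8\epsilon-|x|]_+\big)u.$$
Let $\psi(u)$ be $1-|u|+4\epsilon u+\Psi(u)$ minus its minimum. Comparison with $u=-1$ gives
$$\psi(u)\ge1-|u|+4\epsilon(1+u)-\epsilon.$$
So $\psi\ge\epsilon$ on $[-1/2,1]$, and $\psi\ge1/2$ on $[-1/2,0]$.

Let $u_j$ be the grid values of an exact minimizer, and compare it with the constant policy at a zero of $\psi$. At most $17\epsilon/h$ samples have $|x_j|<8\epsilon$. At each of them, the state-dependent term affects the comparison by at most $16\epsilon$. Therefore
$$\sum_j\psi(u_j)\le272\epsilon^2/h. \tag{15}$$

Suppose some $u_j\ge0$. If all values are at least $-1/2$, the sum is at least $2\epsilon/h$, which contradicts (15) for small $h$. Otherwise the values cross $[-1/2,0]$ in steps shorter than $2\epsilon$. At least $1/(8\epsilon)$ of them then lie in that interval, so the sum is at least $1/(16\epsilon)$. This also contradicts (15), because $h=8000\epsilon^3$.

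Hence $\hat\pi(0)<0$. Then $L(0,\hat\pi(0))\ge0$ while $L(0,1)=-4\epsilon$, so $\Delta(0,\hat\pi(0))\ge4\epsilon$. ∎

*Proof of Theorem 2.* Extend $\sigma$ to an element of $\mathrm{Lip}(\Lambda_0)$. Put $\kappa=\min\{\kappa_0,K/D\}$ and $R=C\log(1/h)/\Lambda$. For large $C$, the inequalities $C\le\Lambda\le1/h$ imply $\Lambda\ge6\Lambda_0$ and (14). The distance condition gives $\mathcal S\cap B(x,R)\subseteq\mathcal R$. Lemma 3 now applies. ∎

### D. Proof of Theorem 3

Part (i) follows from Theorem 1(iii), (9) and (10). For part (ii), note that $G$ has a Lipschitz constant $K\ge1$ that does not depend on $p$ or on the $c_i$. We first show that approximate growth at one interior state controls the policy there.

**Lemma 5.** Let $\Lambda=h^{-1/2}$, $B(x,D/\Lambda)\subseteq\mathcal S$, $0<\kappa\le1/D$, $\zeta\ge0$ and $u_0\in\mathbb U$. Suppose that $G(x,u)\ge G(x,u_0)+\kappa\|u-u_0\|^2-\zeta$ for all $u\in\mathbb U$. Then, with $C=C(n,K)$,
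$$\|\hat\pi(x)-u_0\|\le C\kappa^{-1}(\zeta+\sqrt h)^{1/(n+2)}.$$

*Proof.* Put $t=\|\hat\pi(x)-u_0\|$. We may assume $t>16\Lambda h=16\sqrt h$. Lemma 2 with $z=x$ and $\sigma\equiv u_0$ gives
$$\frac\kappa2\sum_{j\in J}e^{-ad_j}t_j^2\le\sum_je^{-ad_j}(\zeta+2Kd_j)+h^2.$$
Since $ah\le1$, a ball of radius $k/a$ contains at most $(3k/(ah))^n$ points of $\mathcal D$ for each integer $k\ge1$. Summing over shells bounds the right side by $C(ah)^{-n}(\zeta+1/a)$.

Let $r=t/(2\Lambda)>8h$. Samples in $B(x,r)$ have $t_j\ge t/2$ and $ad_j\le1$, and they belong to $J$. The balls of radius $2h$ around them cover $B(x,r/2)\subseteq\mathcal S$. So there are at least $(t/(8\Lambda h))^n$ of them. Combining the two bounds gives
$$\kappa t^{n+2}\le C(\Lambda/a)^n(\zeta+1/a)\le C'\kappa^{-n-1}(\zeta+\sqrt h).\qquad∎$$

The set $\Omega$ is compact and lies in $\operatorname{int}\mathcal S$. For large $p$, the ball condition of Lemma 5 therefore holds on a fixed neighborhood of $\Omega$. The rest of the proof has three steps.

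1) *Near the origin.* On $\{V\le2v_0\}$, apply Lemma 5 with $u_0$ the minimizer of $L(x,\cdot)$, $\kappa=\min\{\kappa_0,1/D\}$ and $\zeta=\sqrt mD\lambda$. It gives $\Delta(x,\hat\pi(x))\to0$ uniformly on this set, for every realization of the $c_i$. By (9), the set is invariant for large $p$.

2) *A reference trajectory.* Put $\kappa=p^{-3}$ and $z_0=x(0)$. Stop when $V(z_k)\le v_0$. Before that, declare failure if $G(z_k,\cdot)$ has $\kappa$-growth at no point. Otherwise let $w_k$ be its unique minimizer, and set $z_{k+1}=f(z_k,w_k)$. This construction involves neither the data nor $\hat\pi$.

For large $p$ we have $\Delta(z_k,w_k)\le\sqrt mD\lambda\le b$. Then (9) gives $V(z_{k+1})\le V(z_k)-2b$. The construction therefore stays in $\Omega$ and takes at most $T=\lceil\bar v/(2b)\rceil$ steps.

Step $k$ reads only those $c_i$ with $|V(z_k)/b-i|<1$. Because $V$ drops by $2b$, no earlier step has read them. Given the earlier steps, they are thus independent and uniform. One of them has weight at least $1/2$ in (11). Condition on the other, if there is one, and apply Lemma 4. The conditional probability of failure at step $k$ is at most $24m^2D\kappa/\lambda=24m^2D/p^2$. By the Borel–Cantelli lemma, almost surely no failure occurs for all large $p$.

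3) *The closed loop follows the reference.* Let $\xi_k=\|x(k)-z_k\|$, so $\xi_0=0$. While $\xi_k$ is small, Lemma 5 applies at $x(k)$ with $u_0=w_k$ and $\zeta=2K\xi_k$. Together with the Lipschitz property of $f$, it gives
$$\|\hat\pi(x(k))-w_k\|\le Cp^3(\xi_k+2^{-p/2})^{1/(n+2)},\qquad \xi_{k+1}\le C\big(\xi_k+\|\hat\pi(x(k))-w_k\|\big).$$
Since $T$ does not depend on $p$, induction shows that both quantities are exponentially small in $p$ until the reference stops. The bounds are uniform over trained policies.

The functions $\Delta$ and $V$ are Lipschitz. So the excess loss during these steps tends to zero. For large $p$ the states stay in $\Omega$, because $V(z_k)\le\bar v-2b$ for $k\ge1$. When the reference stops, $V(x(k))\le2v_0$, and Step 1 covers all later times. Hence $\bar\Delta\to0$, and (10) holds. ∎
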